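# Online AUC Maximization with Small-Loss Regret and Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An online AUC learner pays for every pair of oppositely labeled examples but can remember only a few of them. On arbitrary streams, the established regret per pair for the hinge loss with buffers of size $N$ is of order $\sqrt{\log T/N}$, however well the data can be ranked. We improve it to $O(D\sqrt{\lambda/N}+D^2/N)$ for every $N$ up to the size of the rare class, where $\lambda$ is the loss per pair of the best classifier of norm at most $D$. We then determine the memory that the problem requires. In high dimension, regret $\varepsilon$ per pair takes
$$\Theta\!\left(\frac{D^4\mu^3}{\varepsilon^4}\ln\frac e\mu\right)\text{ bits},\qquad \mu=\max\{\lambda,\varepsilon\},$$
apart from $O(\log T)$ bits for counters. The upper and lower bounds agree up to absolute constants, from separable streams to the worst case.

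## 1. Introduction

The area under the ROC curve (AUC) is the fraction of positive–negative pairs that a scoring function orders correctly. Zhao et al. (2011) posed the problem of maximizing it online. Their learner keeps reservoir samples of sizes $N_\pm$ from the $T_\pm$ examples of each class. Their Theorem 1 states an expected hinge-loss regret of $D\sqrt{3(N_+T_+^3+N_-T_-^3)}$.

Kar et al. (2013) observed that the proof overlooks the dependence of the classifier on the buffer. For losses normalized at each trial, they proved an average regret of order $\sqrt{\log T/N}$ with high probability. They asked for a better bound at constant buffer size, or a lower bound.

This leaves two issues. The guarantee does not improve when a good ranking exists. It also counts stored examples, which need not be the best use of memory. We resolve both in the original setting of Zhao et al.

- **Regret.** Theorem 1 gives expected regret $12D\sqrt{\Gamma L}+32D^2\Gamma$, where $L$ is the comparator's total loss and $\Gamma\le T_+T_-/N+T_-$. The learner need not know $L$. On separable streams the rate is $1/N$ rather than $1/\sqrt N$.
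- **Memory.** Theorem 2 compresses the buffers to a number of bits independent of the dimension.
- **Optimality.** Theorem 3 shows that this number is optimal at every loss level, including its logarithmic factor. The lower bound allows any data structure, unlimited computation, and classifiers of any norm.

Section 2 discusses earlier work. Section 3 develops the algorithms, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Related Work

Our results draw on pairwise online learning and on linear prediction in data streams.

**Online pairwise learning.** Beyond the two papers above, Wang et al. (2013) give perceptron-type guarantees in terms of the comparator's hinge loss. These use either unlimited memory or only the pairs formed with a first-in-first-out buffer. Other methods avoid large buffers by changing the loss (Gao et al., 2013) or assuming i.i.d. data (Yang et al., 2021). We keep the hinge loss, all pairs, and arbitrary order.

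Our independent reservoir slots follow Vitter (1985) and Kar et al. (2013). The two descent lemmas below are versions of standard arguments (Zinkevich, 2003; Crammer et al., 2006). Corollary 1 uses the gap between a surrogate loss and a randomized prediction, as van der Hoeven (2020) does for classification.

**Linear prediction in streams.** Andoni et al. (2020) study the space complexity of regularized SVMs. Alishahi et al. (2026) determine, up to logarithms, dimension-free sample sizes for regularized losses. The closest lower bound is due to Dagan et al. (2019). They show that classifying all but a small constant fraction of a dataset with margin $\gamma$ takes $\Omega(\gamma^{-4})$ bits in one pass. For error $\varepsilon$ they give an upper bound of $\widetilde O(\gamma^{-4}\varepsilon^{-1}\log^2T)$, by sampling and random projection.

We borrow their memory model and their combination of sampling with projection. Randomized rounding to a constant number of bits per coordinate follows Alon & Klartag (2017). Our lower bound uses a different construction, and its separable case closes the gap between their two bounds for expected error.

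## 3. Online AUC Maximization with Small-Loss Regret

### 3.1. Problem Definition

A stream $(x_t,y_t)\in\mathbb R^d\times\{\pm1\}$, $t\le T$, is fixed in advance, with Euclidean norms $|x_t|\le1$. The class sizes $1\le T_+\le T_-$ are available for tuning, as in Zhao et al. (2011). There are $P=T_+T_-$ positive–negative pairs. With $\ell(a)=(1-a)_+$, define
$$\mathcal L_t(w)=\sum_{s<t:\,y_s\ne y_t}\ell\big(y_t\,w\cdot(x_t-x_s)\big),\qquad L(w)=\sum_{t=1}^T\mathcal L_t(w).$$

The learner announces $w_t\in\mathbb R^d$ before seeing example $t$. Its total loss is $H=\sum_t\mathcal L_t(w_t)$. Its *regret* is $\mathrm EH-L^*$, where $L^*=\min_{|w|\le D}L(w)$. Note that $L^*\le L(0)=P$.

A learner *uses $M$ bits* if its state between trials lies in $\{0,1\}^M$ and $w_t$ is computed from that state. Its output and transition maps are arbitrary measurable functions. They may depend on $t$ and on a read-only random string that is not charged as memory.

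### 3.2. Online Learning Algorithm

Algorithm 1 cuts the stream into epochs of about $P/N$ pairs, where a pair belongs to the trial of its later member. The classifier changes only between epochs. Each buffer $B_\pm$ has $N$ slots, and epoch $j$ reads only slot $j$. This removes the dependence noted by Kar et al.

The encoder Enc is the identity until Section 3.3. If it is randomized, each call uses fresh coins.

**Algorithm 1** Epoch-Based Online AUC Maximization

```
Input: buffer size N, class sizes T+ and T-
Initialize Δ = ⌈P/N⌉, Γ = Δ + T- − 1, v = 0, j = 1, W = 0, z = ⊥
Draw a ticket J uniformly from {1,...,Γ}
for t = 1,...,T do
  Announce w_t = v and receive (x_t, y_t)
  n_t = number of earlier examples with label −y_t
  if W < J ≤ W + n_t then z = y_t (Enc(x_t) − B_{−y_t}[j])
  W = W + n_t
  UpdateBuffer(B_{y_t}, x_t)
  if W ≥ Δ then
    if z ≠ ⊥ then v = UpdateClassifier(v, z)
    j = j + 1, W = 0, z = ⊥, and draw a new ticket J
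  end if
end for
```

We will use the inequality $\Gamma\le P(1/N+1/T_+)$.

#### 3.2.1. Update Buffer

When the $i$-th example $x$ of a class arrives, each slot of that class is independently overwritten by $\mathrm{Enc}(x)$ with probability $1/i$.

Let $\Pi_j$ be the pairs of epoch $j$, let $v_j$ be its classifier, and let $z_j$ be its final value of $z$. The last epoch may be unfinished. For a pair $\pi=(x^+,x^-)$, put $z_\pi=\mathrm{Enc}(x^+)-\mathrm{Enc}(x^-)$, using coins independent of the run.

**Lemma 1.** *Only the first $N$ epochs can contain pairs. For every measurable $f\ge0$,*
$$\mathrm E\sum_j\sum_{\pi\in\Pi_j}f(v_j,z_\pi)=\Gamma\;\mathrm E\sum_{j:\,z_j\ne\perp}f(v_j,z_j).$$

*Proof.* The epochs are determined by the labels. A finished epoch has at least $\Delta\ge P/N$ pairs, which proves the first claim.

Every epoch has at most $\Delta-1+T_-=\Gamma$ pairs, so its ticket selects its trial $t$ with probability $n_t/\Gamma$. At that trial, the slot being read holds each of the $n_t$ earlier opposite examples with probability $1/n_t$. Thus each pair of $\Pi_j$ is selected with probability $1/\Gamma$.

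The variable $z_j$ depends only on ticket $j$, the two slots numbered $j$, and its own encoding coins. Hence the $z_j$ are independent. Since $v_j$ is a function of $z_1,\dots,z_{j-1}$, conditioning on $v_j$ proves the identity for each $j$. □

#### 3.2.2. Update Classifier

We give two rules. Both leave $v$ unchanged unless $v\cdot z<1$, in which case we call the step *active*. The next two lemmas hold for any sequence of vectors $z_j$, starting from $v_1=0$.

**Constant steps.** An active step replaces $v$ by $v+\eta z$.

**Lemma 2.** *If all $|z_j|\le R$, then for every $u$,*
$$\sum_j\ell(v_j\cdot z_j)\le\frac{|u|^2}{2\eta}+\sum_j\Big(1+\frac{\eta R^2}2-u\cdot z_j\Big)_+ .$$
*Each step increases $|v|^2$ by at most $2\eta+\eta^2R^2$.*

*Proof.* Inactive steps have zero loss. At an active step, expanding the square gives
$$1-v_j\cdot z_j=\frac{|v_j-u|^2-|v_{j+1}-u|^2}{2\eta}+1+\frac{\eta|z_j|^2}2-u\cdot z_j .$$
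Summing proves the first claim. The second follows by expanding $|v_j+\eta z_j|^2$ and using $v_j\cdot z_j<1$. □

**Decreasing steps.** The $i$-th active step replaces $v$ by the projection of $v+\eta_iz$ onto the ball of radius $2D$, where $\eta_i=D\sqrt{2/i}$.

**Lemma 3.** *If all $|z_j|\le2$, then for every $|w|\le D$ and $\delta\in(0,1]$,*
$$\sum_j\ell(v_j\cdot z_j)\le(1+\delta)\sum_j\ell(w\cdot z_j)+\frac{32D^2}\delta .$$

*Proof.* Suppose there are $a\ge1$ active steps, since otherwise the claim is trivial. On these steps the rule is projected gradient descent for the losses $1-v\cdot z_j$, on a set of diameter $4D$. By the bound of Zinkevich (2003), its regret on them is at most
$$\frac{(4D)^2}{2\eta_a}+2\sum_{i\le a}\eta_i\le8\sqrt2\,D\sqrt a .$$
Compare with $u=(1+\delta)w$, for which $1-u\cdot z\le(1+\delta)\ell(w\cdot z)-\delta$. It remains to note that $8\sqrt2D\sqrt a-\delta a\le32D^2/\delta$. □

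Combining these lemmas gives the regret bound.

**Theorem 1.** *Run Algorithm 1 with any $N\ge1$.*

*(a) With constant step $\eta=\delta/2>0$, every $w\in\mathbb R^d$ satisfies*
$$\mathrm EH\le(1+\delta)L(w)+(1+\delta)^2|w|^2\Gamma/\delta .$$

*(b) With decreasing steps, every $|w|\le D$ satisfies*
$$\mathrm EH\le L(w)+12D\sqrt{\Gamma L(w)}+32D^2\Gamma .$$

*Proof.* For (a), apply Lemma 2 to the sampled pairs with $R=2$ and $u=(1+\delta)w$. Multiply by $\Gamma$, take expectations, and apply Lemma 1 to both sides.

For (b), Lemma 3 gives in the same way $\mathrm EH\le(1+\delta)L(w)+32D^2\Gamma/\delta$ for all $\delta\in(0,1]$. Choose $\delta=\min\{1,\sqrt{32D^2\Gamma/L(w)}\}$. □

### 3.3. Compressed Buffers

Let $D\ge1$ and $\delta,\mu\in(0,1]$. For a sufficiently large absolute constant $K$, set
$$p=4\Big\lceil\ln\frac e\mu\Big\rceil,\qquad k=\Big\lceil\frac{KpD^2}{\delta^2}\Big\rceil,\qquad N=\Big\lceil\frac{300D^2}{\delta^2\mu}\Big\rceil,\qquad\eta=\frac\delta{36}.$$

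Draw a $k\times d$ matrix $S$ with independent uniform entries $\pm1/\sqrt k$. Put $\phi(x)=Sx$ if $|Sx|\le2$, and $\phi(x)=0$ otherwise. Write $\psi(x)=Sx-\phi(x)$.

The encoder rounds each coordinate of $\phi(x)$, independently and without bias, to a neighboring multiple of $1/\sqrt k$. Thus $|\mathrm{Enc}(x)|\le3$. We run Algorithm 1 in $\mathbb R^k$ with constant step $\eta$ and announce $w_t=S^\top v$.

For a fixed $|w|\le D$ and a pair $\pi$ with difference $z=x^+-x^-$, define $\xi$ by
$$Sw\cdot z_\pi=w\cdot z+\xi-Sw\cdot\big(\psi(x^+)-\psi(x^-)\big).\tag{1}$$

**Lemma 4.** *Put $\rho=(\delta\mu/(8D))^2$. Then $\mathrm E|\psi(x)|^2\le\rho^2$ for every $|x|\le1$, and $\mathrm E(2|\xi|-\delta/2)_+\le\delta\mu/100$.*

*Proof.* Write $\|X\|_p=(\mathrm E|X|^p)^{1/p}$. For fixed $a,b$, the product $Sa\cdot Sb$ is an average of $k$ independent variables with mean $a\cdot b$ and sub-exponential norm $O(|a||b|)$. Since $p\le k$, Bernstein's inequality (Vershynin, 2018, §2.8) gives
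$$\|Sa\cdot Sb-a\cdot b\|_p\le C|a||b|\sqrt{p/k}\tag{2}$$
with an absolute constant $C$.

For large $K$, the variable $Y=\big||Sx|^2-|x|^2\big|$ therefore has $\|Y\|_p\le\delta/(8eD)$. If $|Sx|>2$, then $Y>3$ and $|Sx|^2\le Y+1\le Y^p$. Since $p\ge4$ and $e^{-p}\le(\mu/e)^4$, we get $\mathrm E|\psi(x)|^2\le\mathrm EY^p\le\rho^2$.

Next, $\xi$ is the sum of $Sw\cdot Sz-w\cdot z$ and the inner product of $Sw$ with the rounding error of $z_\pi$. Given $S$, Hoeffding's inequality bounds the $p$-norm of the second term by $O(|Sw|\sqrt{p/k})$. By (2), $\||Sw|\|_p=O(D)$. Hence $\|\xi\|_p=O(D\sqrt{p/k})$, which is at most $\delta/(4e)$ for large $K$. Finally,
$$\mathrm E(2|\xi|-\delta/2)_+\le\frac\delta2\,\mathrm E\Big(\frac{4|\xi|}\delta\Big)^p\le\frac\delta2e^{-p}\le\frac{\delta\mu}{100}.\qquad□$$

**Theorem 2.** *If $T_+\ge N$, the compressed learner satisfies*
$$\mathrm EH\le(1+\delta)L^*+\delta\mu P$$
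*on every stream. It uses $O\big(D^4\delta^{-4}\mu^{-1}\ln(e/\mu)+\log T\big)$ bits.*

*Proof.* Let $w$ attain $L^*$. Lemma 2 applies with $R=6$, so $\eta R^2/2=\delta/2$. It also gives $|v_j|^2\le\delta N/12$, and hence $|v_j|\le V:=6D/\sqrt{\delta\mu}$.

Fix $S$ and $v_j$. Because $\ell$ is convex and 1-Lipschitz and the rounding is unbiased,
$$\ell(v_j\cdot Sz)\le\mathrm E_{\rm rounding}\,\ell(v_j\cdot z_\pi)+V\big(|\psi(x^+)|+|\psi(x^-)|\big).$$
Sum over all pairs. Apply Lemma 1 conditionally on $S$, then Lemma 2 with $u=(1+\delta)Sw$, then Lemma 1 again. Averaging over $S$, with $\mathrm E|Sw|^2\le D^2$, yields
$$\mathrm EH\le2V\rho P+\frac{72D^2\Gamma}\delta+\sum_\pi\mathrm E\Big(1+\frac\delta2-(1+\delta)Sw\cdot z_\pi\Big)_+ .$$

By (1), each positive part is at most
$$(1+\delta)\ell(w\cdot z)+(2|\xi|-\delta/2)_++2|Sw|\big(|\psi(x^+)|+|\psi(x^-)|\big).$$
Lemma 4, Cauchy–Schwarz and $\Gamma\le2P/N$ now give
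$$\frac{\mathrm EH-(1+\delta)L^*}P\le\frac{144D^2}{\delta N}+\frac{\delta\mu}{100}+(2V+4D)\rho\le(0.48+0.01+0.25)\,\delta\mu .$$

It remains to count bits. An integer vector $a\in\mathbb Z^k$ can be stored in $2k+|a|_1$ bits, using signs and unary magnitudes. The vector $\sqrt k\,\mathrm{Enc}(x)$ is integral with $\ell_1$-norm at most $3k$. Consequently $\sqrt k\,v/\eta$ is integral with $\ell_1$-norm at most $6kN$. The buffers, $z$ and $v$ thus take $O(Nk)$ bits. The counters and the ticket take $O(\log T)$. □

The hinge loss also controls the AUC itself. For scores $f_t$, let $\mathrm{Err}$ count the misordered pairs, judging each pair by $f_t$ at the trial $t$ of its later member. Ties count one half.

**Corollary 1.** *Let $f_t(x)=\lfloor w_t\cdot x+U\rfloor$, with $U$ independent and uniform on $[0,1)$. With $\delta=1$, the learner of Theorem 1(a) has $\mathrm E\,\mathrm{Err}\le L(w)+2|w|^2\Gamma$ for all $w$. With $\delta=1$ and $\mu=\varepsilon$, the learner of Theorem 2 has $\mathrm E\,\mathrm{Err}\le L^*+\varepsilon P$.*

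*Proof.* Consider a pair with $w_t\cdot(x^+-x^-)=a$. It is tied with probability $(1-|a|)_+$, and is otherwise ordered by the sign of $a$. Its expected cost is $\min\{1,\ell(a)/2\}$. Hence $\mathrm E\,\mathrm{Err}\le\mathrm EH/2$. □

**Remark.** The free random string is not essential. The proofs use only moments of degree at most $2p$ in the entries of $S$. So $2p$-wise independent signs suffice, and their seed takes $O(p\log(kd))$ bits. All other coins can be tossed when needed.

## 4. Lower Bounds

We first construct separable datasets on which a short summary forces classification errors. We then move these datasets close to the kink of the hinge loss, which gives hard streams at every loss level.

### 4.1. Hard Datasets

Take integers $m\ge1$ and $r\ge5000$. Put $n=rm$ and $k=\lceil C_1m\ln r\rceil$, where $C_1\ge1$ is a large absolute constant, and let $\kappa=(8C_1)^{-1/2}$. Let $A$ and $B$ be $k\times n$ matrices with independent $\mathcal N(0,1/k)$ entries and columns $a_i$, $b_i$. Define $\mathcal G$ as the event that both of the following hold.

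- **(G1)** If $\alpha\in\mathbb R^n$ has at most $5000m$ nonzero entries, then $|A\alpha|$ and $|B\alpha|$ lie in $[|\alpha|/2,\,2|\alpha|]$.
- **(G2)** For every $\theta\in\mathbb R^{2k}$, at least $m$ indices satisfy $\theta\cdot(a_i,b_i)\le-\kappa|\theta|/\sqrt m$.

**Lemma 5.** *$\Pr(\mathcal G)\to1$ as $r\to\infty$, uniformly in $m$.*

*Proof.* The restricted isometry theorem (Vershynin, 2018, §10.5) gives absolute constants $C,c$ with the following property. If $k\ge Cs\ln(en/s)$, such a Gaussian matrix preserves the norms of all $s$-sparse vectors within a factor of two, except with probability $2e^{-ck}$. For $s=5000m$ and large $C_1$, this gives (G1).

For (G2), put $\tau=\frac12\sqrt{\ln r/k}$, so that $\tau\ge\kappa/\sqrt m$. For a unit vector $\theta$, the halfspace $\{g:\theta\cdot g\le-\tau\}$ contains $(a_i,b_i)$ with probability $\Pr(\mathcal N(0,1)\le-\frac12\sqrt{\ln r})$. This is at least $r^{-1/4}$ for large $r$.

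Halfspaces in $\mathbb R^{2k}$ have VC dimension $2k+1$. The largest difference between their empirical and true probabilities therefore has expectation $O(\sqrt{k/n})=O(\sqrt{\ln r/r})$ (Vershynin, 2018, §8.3). By Markov's inequality, with probability tending to one this difference is at most $r^{-1/4}-1/r$. Each of the halfspaces above then contains at least $n/r=m$ points. □

For an $m$-element set $Q\subseteq[n]$, the dataset consists of the following $n+m$ points of $\mathbb R^{2k+1}$:
$$\mathbf p_i=\tfrac13(1,a_i,b_i)\quad(i\in[n]),\qquad\mathbf q_i=\tfrac13(-2,-a_i,0)\quad(i\in Q).$$
We say that $w$ *errs* on a point $z$ if $w\cdot z\le0$.

**Lemma 6.** *On $\mathcal G$, for every $Q$, all points have norm at most one, and some $|w^*|\le96\sqrt m$ has $w^*\cdot z\ge1$ on all of them.*

*Proof.* The norm bound follows from (G1). Three times a convex combination of the points has the form
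$$y=\big(|\alpha|_1-2|\beta|_1,\ A(\alpha-\beta),\ B\alpha\big),$$
where $\alpha,\beta\ge0$, $|\alpha|_1+|\beta|_1=1$, and $\beta$ is supported on $Q$. We show that $|y|\ge1/(32\sqrt m)$.

If $|\beta|_1\le1/4$, the first coordinate is at least $1/4$. Otherwise $|\beta|\ge1/(4\sqrt m)$, and we use the block decomposition familiar from compressed sensing. Split the entries of $\alpha$, in decreasing order, into blocks of size $4096m$. Let $\alpha'$ be the first block. The Euclidean norm of each later block is at most the $\ell_1$-norm of its predecessor divided by $64\sqrt m$. By (G1), both $|A(\alpha-\alpha')|$ and $|B(\alpha-\alpha')|$ are at most $1/(32\sqrt m)$. Thus
$$2|y|\ge|A(\alpha-\beta)|+|B\alpha|\ge\frac{|\alpha'-\beta|+|\alpha'|}2-\frac1{16\sqrt m}\ge\frac{|\beta|}2-\frac1{16\sqrt m}\ge\frac1{16\sqrt m}.$$

The point $z^*$ of the convex hull nearest the origin therefore has norm at least $1/(96\sqrt m)$. Take $w^*=z^*/|z^*|^2$. □

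Now consider a one-way protocol with shared randomness. The sender knows $(A,B)$ and sends $M$ bits. The receiver knows $(A,Q)$ and outputs $w\in\mathbb R^{2k+1}$.

Set $c_0=\kappa^2/512$. By Lemma 5, fix an integer $r_0\ge\max\{5000,1/c_0\}$ such that $\Pr(\mathcal G^c)\le c_0$ whenever $r\ge r_0$.

**Lemma 7.** *Let $r\ge r_0$ and $M\le c_0nk$. For every protocol there are $(A,B)\in\mathcal G$ and $Q$ on which, with probability at least $c_0$, the output errs on at least $c_0m$ points.*

*Proof.* Draw $A,B$ as above, and draw $Q$ uniformly and independently. Write the output as $(w_0,u,v)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$. Put $\hat v=v/|v|$, with $\hat v=0$ if $v=0$, and define
$$X=\hat v\cdot\sum_{i\in Q}b_i .$$

*Step 1: a short message makes $\mathrm EX$ small.* Let $G$ be a standard Gaussian vector, $F$ an event of positive probability, and $g=\mathrm E[G\mid F]$. Jensen's inequality gives
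$$e^{|g|^2}\le\mathrm E[e^{g\cdot G}\mid F]\le e^{|g|^2/2}/\Pr(F).$$
This is the standard bound $|g|^2\le2\ln(1/\Pr(F))$.

Let $\bar b_i$ be the conditional mean of $b_i$ given $A$, the shared randomness and the message. Fix the first two, apply the bound to $G=\sqrt kB$ for each message value, and average. The message has entropy at most $M\ln2$, so $\mathrm E\sum_i|\bar b_i|^2\le2M/k$. Also $\mathrm E|\sum_i\bar b_i|^2\le\mathrm E|\sum_ib_i|^2=n$.

The set $Q$ is independent of the $\bar b_i$. It contains a given index with probability $1/r$, and two given indices with a common probability at most $1/r^2$. Hence
$$\mathrm E\Big|\sum_{i\in Q}\bar b_i\Big|^2\le\frac{2M}{rk}+\frac n{r^2}\le3c_0m .$$
Since $\hat v$ is determined by the receiver's information,
$$\mathrm EX=\mathrm E\Big[\hat v\cdot\sum_{i\in Q}\bar b_i\Big]\le\sqrt{3c_0m}\le\frac{\kappa\sqrt m}8.\tag{3}$$

*Step 2: few errors make $X$ large.* Let $\mathcal S$ be the event that $\mathcal G$ holds and there are fewer than $c_0m$ errors. Assume $\mathcal S$. Among the $m$ indices given by (G2) for $\theta=(u,v)$, some $\mathbf p_i$ is not an error. Therefore $w_0>\kappa|v|/\sqrt m$.

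For all but at most $c_0m$ indices $i\in Q$, neither $\mathbf p_i$ nor $\mathbf q_i$ is an error. Adding the two inequalities for such an index gives $v\cdot b_i>w_0$. Thus $v\ne0$ and $\hat v\cdot b_i>\kappa/\sqrt m$. By (G1), the sum of the remaining $b_i$ has norm at most $2\sqrt{c_0m}$. So on $\mathcal S$,
$$X\ge(1-c_0)\kappa\sqrt m-2\sqrt{c_0m}\ge\kappa\sqrt m/4 .$$

*Step 3: comparison.* Put $f=\Pr(\mathcal S^c)$. We have $\mathrm EX^2\le\mathrm E|\sum_{i\in Q}b_i|^2=m$. Step 2, Cauchy–Schwarz and (3) give
$$\kappa/8\ge(1-f)\kappa/4-\sqrt f .$$
Hence $2\sqrt f\ge\kappa/8$, that is, $f\ge2c_0$. With probability at least $c_0$, then, $\mathcal G$ holds and there are at least $c_0m$ errors. Averaging over inputs finishes the proof. □

### 4.2. Optimal Memory

The next lemma turns classification errors into regret. A learner of unrestricted norm might offset its errors by beating the comparator on other runs. We prevent this by making the comparator optimal over all of $\mathbb R^d$. Put $c_1=c_0^2/16$.

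**Lemma 8.** *Let $r\ge r_0$, $\delta\in(0,1]$, $T_+\ge2n$, $d\ge2k+2$ and $D\ge2+192\delta\sqrt m$. Consider any learner using $M\le c_0nk$ bits.*

*(a) On some stream with $L^*\le P/r$, its regret is at least $4c_1\delta P/r$.*

*(b) If $\delta=1$, then on some stream with $L^*=0$ its regret is at least $4c_1P/r$. On that stream, any scores that are nondecreasing functions of $w_t\cdot x$ have $\mathrm E\,\mathrm{Err}\ge2c_1P/r$.*

*Proof.* We use the first $2k+2$ coordinates and write $\mathbf e$ for the first basis vector. Put $\nu=\lfloor T_+/(2n)\rfloor$ and $h=\nu\lceil c_0m\rceil$. Then
$$\frac{c_0T_+}{4r}\le h\le\frac{T_+}{2r}.$$
Lift each point $z$ of the dataset to $\frac12(1-\delta,z)$. The stream presents, in order:

1. $\nu$ positive copies of each lifted $\mathbf p_i$;
2. $\nu$ positive copies of each lifted $\mathbf q_i$;
3. $h$ positive copies of $-\mathbf e/2$;
4. positive copies of $\mathbf e/2$, until there are $T_+$ positives;
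5. $T_-$ negative copies of $0$.

Part 4 has at least $h$ examples, because $\nu(n+m)+2h\le2\nu n\le T_+$. Loss occurs only in part 5. There each trial has the loss function $F(w)=\sum_{x\text{ positive}}\ell(w\cdot x)$.

The learner yields a protocol. The sender simulates part 1 and sends the state. The receiver simulates the rest, picks a uniform trial $t$ of part 5, writes $w_t=(2\omega,w')$, and outputs $w'$. Vectors outside the unit ball, which occur only off $\mathcal G$, are replaced by zero. Fix the input supplied by Lemma 7 for this protocol.

(a) The comparator $w^\circ=(2,2\delta w^*)$ has norm at most $D$ by Lemma 6. It has zero loss outside part 3, so $F(w^\circ)=2h$ and $L^*\le2hT_-\le P/r$.

The learner always has $F(w_t)\ge h[\ell(\omega)+\ell(-\omega)]\ge2h$. With probability at least $c_0$, the vector $w'$ errs on at least $\lceil c_0m\rceil$ points. Then at least $h$ lifted examples have $w_t\cdot x\le(1-\delta)\omega$, so
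$$\begin{aligned}F(w_t)&\ge h\big[\ell((1-\delta)\omega)+\ell(\omega)+\ell(-\omega)\big]\\&\ge h\big[1-(1-\delta)\omega+\delta(1-\omega)+1+\omega\big]=(2+\delta)h .\end{aligned}$$
The regret is therefore at least $c_0\delta hT_-\ge4c_1\delta P/r$.

(b) Repeat the construction with $\delta=1$ and part 3 omitted. Now $F(w^\circ)=0$. With probability at least $c_0$, at least $h$ positives have $w_t\cdot x\le0$. Each contributes at least $1$ to $F(w_t)$, and at least $1/2$ to that trial's count of misordered pairs. □

We can now determine the optimal memory. For $\lambda\in[0,1]$ and $\varepsilon\in(0,1]$, put
$$\mu=\max\{\lambda,\varepsilon\},\qquad n_*=\frac{D^2\mu}{\varepsilon^2},\qquad k_*=\frac{D^2\mu^2}{\varepsilon^2}\ln\frac e\mu .$$
Let $M^*$ be the least memory of a learner whose regret is at most $\varepsilon P$ on every stream with $L^*\le\lambda P$. The value $\lambda=1$ covers all streams.

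**Theorem 3.** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following holds for all $D\ge400$, $\lambda\in[0,1]$, $0<\varepsilon\le\varepsilon_0$ and $d\ge Ck_*$.*

*(i) If $T_+\ge Cn_*$, then*
$$c\,\frac{D^4\mu^3}{\varepsilon^4}\ln\frac e\mu\ \le\ M^*\ \le\ C\Big(\frac{D^4\mu^3}{\varepsilon^4}\ln\frac e\mu+\log T\Big).$$

*(ii) For $\lambda=0$ and $T_+\ge Cn_*$, the same bounds hold for achieving $\mathrm E\,\mathrm{Err}\le\varepsilon P$ with nondecreasing functions of linear scores.*

*(iii) If $T_+\le n_*/10$, no learner achieves regret $\varepsilon P$ on all streams with $L^*\le\lambda P$, even with unlimited memory.*

*Proof.* For the upper bound in (i), apply Theorem 2 with $\delta=\varepsilon/(2\mu)$. Then $N=O(n_*)$, and the regret is at most $\delta(\lambda+\mu)P\le\varepsilon P$. For the upper bound in (ii), apply Corollary 1.

For the lower bounds, let $\varepsilon_0=c_1/r_0$ and distinguish two cases.

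- If $\varepsilon\le c_1\lambda/(2r_0)$, use Lemma 8(a) with $r=\lceil r_0/\lambda\rceil$ and $\delta=\varepsilon r/c_1\le1$.
- Otherwise $\mu=\Theta(\varepsilon)$. Use Lemma 8(b) with $r=\lfloor c_1/\varepsilon\rfloor$ and $\delta=1$.

In both cases $r\ge r_0$, $r=\Theta(1/\mu)$ and $\delta=\Theta(\varepsilon/\mu)$. Take $m=\lfloor(D/(400\delta))^2\rfloor\ge1$, so that $2+192\delta\sqrt m\le D$. Then $n=\Theta(n_*)$ and $k=\Theta(k_*)$, and the hypotheses of Lemma 8 hold for large $C$. A learner with at most $c_0nk$ bits thus has regret at least $4\varepsilon P$ on a stream with $L^*\le\lambda P$. In the second case, which includes $\lambda=0$, it also has $\mathrm E\,\mathrm{Err}\ge2\varepsilon P$. This proves (i) and (ii).

For (iii) we use the classical random-sign argument. Put $q=\min\{T_+,\lfloor D^2\rfloor-1\}$ and $h=\max\{1,\lfloor\lambda T_+/q\rfloor\}$, so that $qh\le T_+$. Present all negatives first, at the origin. For each $j\le q$, present $h$ positives $\pm\mathbf e_j$ with independent uniform signs, whose sum we call $\sigma_j$. Let the remaining positives equal $\mathbf e_{q+1}$.

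Every learner has expected loss at least $qhT_-$. The comparator takes a majority sign in each of the first $q$ coordinates and $1$ in the next. Its norm is at most $D$ and its loss is $T_-\sum_j(h-|\sigma_j|)$. This is zero if $h=1$, and at most $qhT_-\le\lambda P$ otherwise.

Khintchine's inequality gives $\mathrm E|\sigma_j|\ge\sqrt{h/2}$. So on some such stream the regret per pair is at least
$$\frac q{T_+}\sqrt{\frac h2}\ \ge\ \frac12\max\Big\{\frac q{T_+},\sqrt{\frac{\lambda q}{T_+}}\Big\}.$$
If $q=T_+$, this is at least $1/2>\varepsilon$. Otherwise $q\ge D^2/2$ and $q/T_+\ge5\varepsilon^2/\mu$, so it exceeds $\varepsilon$ whether $\mu=\varepsilon$ or $\mu=\lambda$. □

**Remark.** First, Theorem 1 attains regret $\varepsilon P$ with $O(n_*)$ stored vectors, while Theorem 3 requires $\Omega(n_*d)$ bits when $d=\lceil Ck_*\rceil$. Among dimension-free guarantees, the buffer size in Theorem 1 is thus optimal up to the number of bits kept per coordinate.

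Second, fix $D$ and take balanced classes. The regret order stated by Zhao et al. corresponds to $\varepsilon=K'T^{-1/2}$, where we take $K'$ to be a large constant. In high dimension this regret costs $\Theta(T^2)$ bits on general streams. It costs $\Theta(T^{3a-4}\log T)$ bits when $L^*\le T^a$ with $3/2\le a<2$, and $\Theta(\sqrt T\log T)$ bits when $L^*=0$.

Third, take $D=1/\gamma$ and $\lambda=0$. In the range of Theorem 3, finding in one pass a linear classifier with expected error $\varepsilon$, on a margin-$\gamma$ dataset in the unit ball, takes $\Theta(\gamma^{-4}\varepsilon^{-1}\log(1/\varepsilon))$ bits apart from counters. For the upper bound, feed the points $y_ix_i$ as positives, append equally many zero negatives, and output $w_t$ at a random negative trial. For the lower bound, such a classifier can serve as $w_t$ throughout part 5 of the stream in Lemma 8(b).

## 5. Conclusion

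We gave a regret bound for buffered online AUC maximization that shrinks with the comparator's loss. We also determined the memory needed at every loss level, up to constant factors and an additive $O(\log T)$. The upper bounds hold in every dimension, and the matching lower bound holds once $d\ge Ck_*$. All guarantees are in expectation, for linear classifiers and streams fixed in advance. Smaller dimensions and streams that react to the learner are not settled here.
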